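\documentclass[12pt]{amsart}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\begin{document}

\title{Backward Stable Hermite Interpolation on Every Complex Grid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $z_1,\ldots,z_K$ be distinct complex grid points, with $n_k$ Taylor coefficients prescribed at $z_k$, and put $N=\sum n_k$ and $n=\max n_k$. The usual recurrence for the barycentric weights can lose a number of digits proportional to $n$ on a well-conditioned weight. We give a method for the weights and the Hermite interpolant whose backward error is $\mathcal{O}(N^5n^4u\log N)$, wherever the points lie. Here $u$ is the unit round-off, the bound is assumed small, and overflow and underflow are excluded. Each computed weight is an exact weight of a nearby grid. Each computed value of the interpolant is exact for nearby data, the change in a Taylor coefficient being measured against the suitably scaled coefficients of the same or lower order at the same point. The method expands a conformal map in a power series, and its rounding errors turn out to reparametrize that map. We also show that the absolute condition number of a weight is determined, up to a polynomial factor, by one critical value of a polynomial.
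\end{abstract}
\maketitle

\section{Introduction}

A small example of what can go wrong in Hermite interpolation is the grid $-5,0,1$, with $m$, $m+1$ and $1$ items of data at the three points. The last barycentric weight at $0$ is $-5^{-m}h_m$, where $h_r$ is the coefficient of $t^r$ in $(1-t)^{-1}(1+t/5)^{-m}$. With $b_r=\binom{m+r-1}{r}5^{-r}$ we have
\begin{equation}\label{example}
h_m=\sum_{r=0}^m(-1)^rb_r,\qquad |h_m-(5/6)^m|\le b_{m+1}\le(4/5)^m .
\end{equation}
The relative condition number of this weight is only about $2m$ (see Section 3). The standard method obtains it from the Newton identity
\[
mh_m=p_1h_{m-1}+\cdots+p_{m-1}h_1+p_m,\qquad p_r=1+m(-1/5)^r .
\]
Rounding $p_m$ can thus cause a relative error of about $u(6/5)^m/m$. For $m=240$ in double precision, $p_m$ rounds to $1$, and the sum taken from left to right is either $0$ or at least $2^{-53}$ in modulus. Its true value is about $2.4\times10^{-17}$, so no digit survives.

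In the general problem, $K\ge2$ distinct points $z_k\in\mathbb{C}$ are given. We seek the polynomial $\pi(z)$ of degree less than $N=n_1+\cdots+n_K$ with $\pi^{(s)}(z_k)/s!=c_{k,s}$ for $0\le s<n_k$. We write $n=\max n_k$ and $d_k=\min_{j\ne k}|z_j-z_k|$.

\textbf{Barycentric form.} Let $\pi^*(z)=\prod_k(z-z_k)^{n_k}$. The weight $w_{k,r}$ is the $r$-th Taylor coefficient of $(z-z_k)^{n_k}/\pi^*(z)$ at $z_k$, and
\begin{equation}\label{bary}
\pi(z)=\pi^*(z)\sum_{k=1}^K\sum_{s=0}^{n_k-1}c_{k,s}\sum_{r=0}^{n_k-1-s}w_{k,r}(z-z_k)^{r+s-n_k}.
\end{equation}
Schneider and Werner \cite{SW} compute the weights by divided differences. Butcher et al.\ \cite{BC} and Sadiq and Viswanath \cite{SV} use the Newton identities.

\textbf{The question of stability.} When $n=1$, Higham \cite{H04} proved that \eqref{bary} is backward stable on every grid. Sadiq and Viswanath explained why his argument does not reach $n>1$. They observed good accuracy at Chebyshev points, and proved it for the weights at the two extreme points of a real grid. They also noted that a normwise analysis would succeed if a linear rescaling of $t$ could make all the $p_r$ at most $1$ while keeping $h_m$ of order $1$. The example shows that such a scale need not exist. We show that their idea does work, on every complex grid, once the linear change of variable is replaced by a conformal one.

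\textbf{Backward stability.} We assume that the inputs are floating point numbers, that no overflow or underflow occurs, and that each complex operation has relative error at most $u$. Thus $u$ is a small multiple of the real unit round-off \cite[Lemma 3.5]{H02}. The letter $C$ denotes absolute constants. Suppose that $N^5n^4u\log N$ is below a suitable absolute constant.

Theorem \ref{weights} states that each computed weight $w_{k,m}$ is exact for a grid in which the differences $z_j-z_k$ have changed by relative amounts at most $CN^4n^4u\log N$. The perturbed grid depends on the weight.

Theorem \ref{interp} states that the computed value of $\pi(z)$ is exact, on the given grid, for data $\tilde c_{k,s}$ with
\begin{equation}\label{backward}
|\tilde c_{k,s}-c_{k,s}|\,d_k^s\le CN^5n^4u\log N\sum_{i=0}^s|c_{k,i}|\,d_k^i .
\end{equation}
The perturbed data depend on $z$. For $n=1$ this is the notion of stability in \cite{H04}. Neither bound involves a Lebesgue constant, a separation of the points, or an ordering. The exponents are unlikely to be sharp. What they show is that $\mathcal{O}(\log N)$ guard digits always suffice.

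The weights cost $\mathcal{O}(K\sum n_k^3)$ operations, after which each value of $\pi$ costs $\mathcal{O}(N+n^3)$. With the FFT the counts fall to $\mathcal{O}(K\sum n_k^2\log^2 2n)$ and $\mathcal{O}(N+n^2\log^2 2n)$. For equal multiplicities the first of these is $\mathcal{O}(N^2\log^2 2n)$, close to the cost of divided differences but above that of the Newton identities.

\textbf{Related work.} We know of no published method with such a guarantee for arbitrary multiplicities. Higham \cite{H90} analyzed confluent Vandermonde-like solvers, with bounds that depend on the position and order of the points. Xiang and He \cite{XH} accelerated the computation of the weights at Jacobi points and tested it experimentally. Loss of accuracy at high multiplicity is reported in \cite{ACG}. Navarrete and Viswanath \cite{NV} bounded the error in inverting a power series given by its coefficients.

Bornemann \cite{B} and Bornemann and Wechslberger \cite{BW} compute Taylor coefficients by quadrature on optimized contours. Nevanlinna and Vesanen \cite{NeV} use a polynomial as a new variable, and compare the resulting representation numerically with a Hermite basis polynomial. Our substitution is the familiar one from the method of steepest descent, and the recurrence is built from Lagrange inversion and the classical recurrence for Faber polynomials \cite{Cu}. It needs no contour search and no quadrature.

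\section{Barycentric weights}

Fix a grid point $z_k$, and let $j$ run over the other points. Put
\[
x_j=\frac1{z_j-z_k},\qquad \nu=N-n_k,\qquad Q(t)=\prod_j(1-x_jt)^{n_j},\qquad \frac1{Q(t)}=\sum_{r\ge0}h_rt^r .
\]
Then $w_{k,0}=\prod_j(-x_j)^{n_j}$ and $w_{k,r}=w_{k,0}h_r$. Writing $[t^m]$ for the coefficient of $t^m$, define
\[
H_m(x)=\sum_{r=0}^mh_rx^{m-r}=[t^m]\frac1{(1-xt)Q(t)} .
\]
In particular $H_m(0)=h_m$. With $\tau_k=1/(z-z_k)$, and with $H$ formed at $z_k$ in the $k$-th term, \eqref{bary} becomes
\begin{equation}\label{baryH}
\pi(z)=\pi^*(z)\sum_{k=1}^Kw_{k,0}\tau_k\sum_{s=0}^{n_k-1}c_{k,s}H_{n_k-1-s}(\tau_k).
\end{equation}

Now fix $m$ with $1\le m<n_k$, and set
\[
P(t)=t^mQ(t),\qquad D=\deg P=m+\nu<N,\qquad \ell=1+\log m .
\]
Then $H_m(x)$ is the residue of $1/(t(1-xt)P(t))$ at $t=0$. We shall compute it in a variable $v$ for which $P=v^m$. Since rounding errors will spoil that relation, we first record what holds for an arbitrary change of variable. Let $\theta=v\,d/dv$.

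\begin{lem}\label{formal}
Let $G=1+g_1v+g_2v^2+\cdots$ be any formal series. Put $\psi=v/G$ and $\Lambda_x=(G-\theta G)/(G-xv)$. Then
\begin{align}
\Lambda_x&=\frac{\theta\psi}{\psi(1-x\psi)}=\theta\log\frac{\psi}{1-x\psi},\label{a}\\
\theta\log P(\psi)&=D\Lambda_0-\sum_jn_j\Lambda_{x_j},\label{b}\\
H_m(x)&=[v^m]\Bigl(\Lambda_x\,\frac{v^m}{P(\psi)}\Bigr).\label{c}
\end{align}
\end{lem}

\begin{proof}
We have $\theta\psi/\psi=(G-\theta G)/G$ and $1-x\psi=(G-xv)/G$, which give \eqref{a}. Hence $\theta\log(1-x\psi)=\Lambda_0-\Lambda_x$, and \eqref{b} follows. Substituting $t=\psi(v)$ in the residue gives \eqref{c}.
\end{proof}

If $G$ is chosen so that $D\Lambda_0-\sum n_j\Lambda_{x_j}=m$, then $P(\psi)=v^m$ and $H_m(x)=[v^m]\Lambda_x$. Let $x_0=0$ and $F_{r,j}=[v^r]\Lambda_{x_j}$. Comparing coefficients in $(G-x_jv)\Lambda_{x_j}=G-\theta G$ gives
\[
F_{r,j}=x_jF_{r-1,j}-\sum_{i=1}^{r-1}g_iF_{r-i,j}-rg_r .
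\]
This is the Faber recurrence. Because $D-\nu=m$, the condition $DF_{r,0}=\sum n_jF_{r,j}$ determines $g_r$. The result is Algorithm \ref{alg}.

\begin{algorithm}
\caption{Computing $H_m(x_j)$, and in particular $h_m=H_m(x_0)$}\label{alg}
\begin{algorithmic}[1]
\State $F_{0,j}=1$ for all $j$, including $j=0$
\For{$r=1,\ldots,m$}
\State $A_j=x_jF_{r-1,j}-\sum_{i=1}^{r-1}g_iF_{r-i,j}$ for all $j$
\State $\gamma=\bigl(DA_0-\sum_{j\ne0}n_jA_j\bigr)/m$
\State $g_r=\gamma/r$, and $F_{r,j}=A_j-\gamma$ for all $j$
\EndFor
\State return the $F_{m,j}$, and $w_{k,m}=w_{k,0}F_{m,0}$
\end{algorithmic}
\end{algorithm}

The algorithm uses $\mathcal{O}(Km^2)$ operations. The $g_r$ depend on $m$, so it is run once for each weight. To obtain $H_m(x_*)$ for some other number $x_*$, we add a column $j=*$ with $n_*=0$. This column does not affect the others. It can be filled in later from the stored $g_r$, in $\mathcal{O}(m^2)$ operations.

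\section{Conditioning of the barycentric weights}

Relative changes in the differences $z_j-z_k$ correspond to relative changes in the $x_j$. Differentiating $w_{k,m}=[t^m]\prod_j(-x_j/(1-x_jt))^{n_j}$ gives
\begin{equation}\label{sens}
x_j\frac{\partial w_{k,m}}{\partial x_j}=w_{k,0}\,n_jH_m(x_j).
\end{equation}
The absolute condition number of $w_{k,m}$ is therefore $|w_{k,0}|\kappa_m$, where
\[
\kappa_m=\sum_jn_j|H_m(x_j)| .
\]
Since $w_{k,m}$ is a homogeneous polynomial of degree $m+\nu$ in the $x_j$, Euler's identity gives $|h_m|\le\kappa_m$. These statements also hold for $m=0$. In the example \eqref{example}, summing the series as before gives $H_m(1)\sim(7m/6)h_m$ and $H_m(-1/5)\sim(5/6)h_m$, so that $\kappa_m\sim2mh_m$.

Let $m\ge1$. For $a>0$, let $U(a)$ be the component of $\{|P|<a\}$ that contains $0$. Let $M$ be the supremum of the $a$ for which $U(a)$ contains no other zero of $P$. Put
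\[
\Omega=U(M),\qquad\rho=M^{1/m}.
\]
The number $M$ is the modulus of a critical value of $P$. Otherwise $\partial\Omega$ would be a smooth curve across which $|P|$ increases, and $M$ could be raised.

The domain $\Omega$ is simply connected by the maximum principle, and $Q$ has no zero in it. So $V(t)=tQ(t)^{1/m}$, with $V'(0)=1$, is a proper holomorphic map of $\Omega$ onto $|v|<\rho$. It has a single simple zero and is therefore conformal. Its inverse $\varphi$ is the series $\psi$ that Algorithm \ref{alg} computes in exact arithmetic. Thus $\varphi$ is univalent in $|v|<\rho$ and omits every point $t_j=1/x_j$.

Let $\mathcal S$ be the class of univalent functions $v+a_2v^2+\cdots$ in the unit disk.

\begin{lem}\label{univ}
Let $\psi\in\mathcal S$, and let $x$ be such that $1-x\psi$ has no zero in the unit disk. In the notation of Lemma \ref{formal}, for $0\le i\le m$,
\[
|x|\le4,\quad\sum_{r=1}^m|g_r|\le3\sqrt\ell,\quad\Bigl|[v^i]\frac1{G-xv}\Bigr|\le i+1,\quad|[v^i]\Lambda_x|\le\sqrt{6m\ell}.
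\]
\end{lem}

\begin{proof}
The first bound is Koebe's quarter theorem. The second follows by Cauchy--Schwarz from $|g_1|=|a_2|\le2$ and the area theorem $\sum(r-1)|g_r|^2\le1$; see \cite[Chapter 2]{Du}. The function $f=\psi/(1-x\psi)=v/(G-xv)$ also belongs to $\mathcal S$. So the third bound is de Branges's theorem $|[v^i]f|\le i$ \cite{dB}. Milin's lemma \cite[Chapter 5]{Du} says that if $f\in\mathcal S$ and $\theta\log f=1+\sum F_iv^i$, then
\[
\sum_{i\le m}|F_i|^2/i\le4\Bigl(\sum_{i\le m}1/i+0.312\Bigr).
\]
The right side is at most $6\ell$, and \eqref{a} gives the last bound.
\end{proof}

Cauchy's formula bounds a weight from above by the size of $1/P$ on a curve around $0$. We need a lower bound for $\kappa_m$, and we obtain it by integrating along a path that leaves $\Omega$. Consider the polynomial
\[
L(t)=Q(t)\sum_{r=0}^mh_rt^r=P(t)H_m(1/t).
\]
It has degree at most $D$, equals $1+\mathcal{O}(t^{m+1})$ at $0$, and vanishes to order at least $n_j$ at $t_j$. Hence $L'/P$ vanishes at infinity and has at most simple poles, at the $t_j$. Computing the residues gives
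\begin{equation}\label{Lprime}
L'(t)=\sum_jn_jH_m(x_j)\frac{P(t)}{t-t_j}.
\end{equation}

\begin{lem}\label{path}
Let $\Gamma$ be a piecewise smooth arc from $0$ to $t$ on which $|P|\le a$. Suppose that $\Gamma$ lies in the union of $\{|P|=a\}$ and the preimage under $P$ of a line through $0$. Then $|L(t)-1|\le Ca\kappa_mD\log D$.
\end{lem}

\begin{proof}
By \eqref{Lprime} it suffices to show that $\int_\Gamma|q|\le CaD\log D$, with respect to arc length, for $q(\zeta)=P(\zeta)/(\zeta-t_j)$. Let $\lambda$ be the diameter of $\Gamma$, let $\|\cdot\|$ be the maximum on $\Gamma$, and put $r_0=\lambda/(20D^2)$.

Pommerenke \cite{Po} proved that $\|f'\|\le eD^2\|f\|/(2\operatorname{cap}\Gamma)$ for polynomials $f$ of degree at most $D$ on a continuum $\Gamma$. Here $\operatorname{cap}\Gamma\ge\lambda/4$. Apply this to all derivatives of $q$, and expand $q$ about a point $\zeta_0\in\Gamma$ with $|q(\zeta_0)|=\|q\|$. For $|\zeta-\zeta_0|\le r_0$ we get
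\[
|q(\zeta)-q(\zeta_0)|\le(\exp(e/10)-1)\|q\|\le\|q\|/3 .
\]
Some $\zeta_1\in\Gamma$ has $|\zeta_1-\zeta_0|=r_0$, and one of $\zeta_0,\zeta_1$ is at distance at least $r_0/2$ from $t_j$. Therefore $\|q\|\le3a/r_0$, and
\[
|q(\zeta)|\le\frac{3a}{\max(r_0,|\zeta-t_j|)}\qquad(\zeta\in\Gamma).
\]

The arc lies in real algebraic curves of total degree $3D$, so almost every line meets it at most $3D$ times. By Crofton's formula, its length inside any disk of radius $r$ is at most $CDr$. The disk $|\zeta-t_j|\le r_0$ thus contributes at most $CaD$ to the integral. So does each of the $\mathcal{O}(\log D)$ dyadic annuli between the radii $r_0$ and $\lambda$. The rest of $\Gamma$ has length at most $CD\lambda$ and also contributes at most $CaD$.
\end{proof}

\begin{thm}\label{cond}
For every complex grid and $1\le m<n_k$,
\begin{equation}\label{twosided}
\frac1{CMD\log D}\le\kappa_m\le\frac{\nu\sqrt{6m\ell}}M .
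\end{equation}
Moreover, for $t\in\Omega$ with $t\ne0$,
\begin{equation}\label{inside}
1/|P(t)|\le|H_m(1/t)|+C\kappa_mD\log D .
\end{equation}
\end{thm}

\begin{proof}
Lemma \ref{univ}, applied to $\varphi(\rho v)/\rho$ and $\rho x_j$, gives $|H_m(x_j)|\rho^m\le\sqrt{6m\ell}$. This is the upper bound.

For the lower bound, take $a>M$ that is not the modulus of a critical value. Then $U(a)$ is bounded by an analytic Jordan curve and contains some $t_j$. Choose a ray from $0$ that contains no nonzero critical value. Its preimage under $P$ contains disjoint arcs joining $0$ and $t_j$ to $\partial U(a)$. Together with an arc of $\partial U(a)$, they form an arc from $0$ to $t_j$ to which Lemma \ref{path} applies. Since $L(t_j)=0$, we get $1\le Ca\kappa_mD\log D$. Now let $a$ decrease to $M$.

For \eqref{inside}, apply Lemma \ref{path} to the image under $\varphi$ of the segment from $0$ to $V(t)$, with $a=|P(t)|$. Then divide by $|P(t)|$.
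\end{proof}

\section{Numerical stability of the weights}

Bounding the errors in Algorithm \ref{alg} by taking absolute values throughout would give exponential growth. We show instead that the computed series is $\varphi$ composed with a map close to the identity. It is then itself the beginning of a univalent function, and Lemma \ref{univ} applies to the computed numbers.

\begin{prop}\label{round}
Let $0<\sigma\le\rho$. If an extra column $x_*$ is present, suppose that $1-x_*\varphi$ has no zero in $|v|<\sigma$. Let the inputs $x_j$ have relative errors $\mathcal{O}(u)$, and let $D^2m^4u$ be below a suitable absolute constant. Then every computed column satisfies
\[
|F_{m,j}-H_m(x_j)|\le CD^2m^4u\,\sigma^{-m}.
\]
\end{prop}

\begin{proof}
Multiplying all $x_j$ by a positive constant divides $\sigma$ by that constant. With the same relative rounding errors, it multiplies each quantity of order $r$ by the $r$-th power of the constant. We may therefore assume $\sigma=\exp(1/m)$. Then $|x_j|\le4$ by Lemma \ref{univ}.

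In this proof $g_r$, $F_{r,j}$, $A_j$ and $\gamma$ are the computed numbers, while the $x_j$ are exact. Put
\[
G=1+\sum_{r=1}^mg_rv^r,\qquad Y_j=\sum_{r=0}^mF_{r,j}v^r .
\]
Let $\psi$ and $\Lambda_j=\Lambda_{x_j}$ be formed exactly from this $G$. The residuals
\[
R_j=(G-x_jv)Y_j-(G-\theta G),\qquad R=DY_0-\sum_{j\ne0}n_jY_j-m
\]
have no constant term, and
\begin{equation}\label{Y}
Y_j=\Lambda_j+\frac{R_j}{G-x_jv}.
\end{equation}
By \eqref{b}, the series $E=\theta\log(P(\psi)/v^m)$ is
\begin{equation}\label{E}
E=R-\frac{DR_0}{G}+\sum_{j\ne0}\frac{n_jR_j}{G-x_jv}.
\end{equation}
Write $E=\sum_{i\ge1}E_iv^i$ and $\eta=\sum_{i\ge1}E_iv^i/i$. Then $P(\psi)=v^m\exp(\eta)$. Taking $m$-th roots gives the exact identity of formal series
\begin{equation}\label{repar}
\psi(v)=\varphi\bigl(v\exp(\eta(v)/m)\bigr).
\end{equation}

Put $B=3\sqrt{m\ell}$ and $S=7B\sqrt\ell$. With a large absolute constant $C_1$, put
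\[
\alpha=C_1uS(m+D/m),\qquad\beta=C_1uSD^2,\qquad\Delta=\beta\ell+2Dm^2\alpha .
\]
Since $\ell\le m\le D$, we have $\Delta\le CuD^2m^{5/2}\ell$. So we may assume $\Delta\le1/2$. We prove the following two statements by induction on $r\le m$.
\begin{itemize}
\item[(i)] For $1\le i\le r$, we have $|[v^i]R_j|\le\alpha$ and $|[v^i]R|\le\beta$.
\item[(ii)] We have $\sum_{i=1}^r|g_i|\le3\sqrt\ell$. For $i\le r$, we have $|[v^i](G-x_jv)^{-1}|\le i+1$, $|[v^i]\Lambda_j|\le\sqrt{6m\ell}$ and $|F_{i,j}|\le B$.
\end{itemize}
Both are trivial for $r=0$. Assume them for $r-1$.

The moduli of the terms on line 3 add up to at most $(4+3\sqrt\ell)B\le S$. So $A_j$ is computed with error at most $CmuS$, including the effect of the error in $x_j$. It follows that $|A_j|\le2S$ and $|\gamma|\le CDS/m$. The coefficient $[v^r]R_j$ is the sum of the error in $A_j$ and the two numbers $F_{r,j}-(A_j-\gamma)$ and $rg_r-\gamma$. Its modulus is therefore at most $CuS(m+D/m)$.

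Next, $[v^r]R=DF_{r,0}-\sum n_jF_{r,j}$ differs from $DA_0-\sum n_jA_j-m\gamma$ by at most $CuD(S+DS/m)$. The latter number comes from the rounding errors on line 4, a sum of $K\le D+1$ terms, and is at most $CuD^2S$ in modulus. This proves (i).

The $R_j$ have no constant term. Hence \eqref{E}, (i), and (ii) for $r-1$ give $|E_i|\le\beta+2D\alpha i^2$ for $i\le r$. Consequently
\begin{equation}\label{eta}
\sum_{i\le r}|E_i|/i\le\Delta,\qquad\sum_{i\le r}|E_i|\le m\Delta .
\end{equation}
Let $\eta_r$ be $\eta$ truncated at degree $r$, and let $\chi=v\exp(\eta_r/m)$. In the unit disk, $|\chi|<\sigma$ and $\operatorname{Re}(\theta\chi/\chi)\ge1-\Delta>0$. So $\chi$ is starlike, and in particular univalent. Therefore $\varphi\circ\chi\in\mathcal S$, and no $1-x_j\,\varphi\circ\chi$ vanishes in the unit disk.

By \eqref{repar}, $v/(\varphi\circ\chi)$ agrees with $G$ through degree $r$. Lemma \ref{univ} now gives the first three bounds in (ii). The fourth follows from \eqref{Y}, since $\alpha m^2\le1/4$ and $\sqrt{6m\ell}+1/4\le B$. The induction is complete.

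Finally, \eqref{c} says that $H_m(x_j)=[v^m](\Lambda_j\exp(-\eta))$. By \eqref{Y}, (i), (ii) and \eqref{eta},
\[
|F_{m,j}-H_m(x_j)|\le\alpha m^2+B(\exp(\Delta)-1)\le3B\Delta\le CuD^2m^3\ell^{3/2}.
\]
This is at most $CuD^2m^4$.
\end{proof}

Put $\varepsilon_0=N^3n^4u\log N$. Proposition \ref{round} with $\sigma=\rho$, together with \eqref{twosided}, gives
\begin{equation}\label{forward}
|F_{m,0}-h_m|\le C\varepsilon_0\kappa_m .
\end{equation}

\begin{thm}\label{weights}
Let $N\varepsilon_0$ be below a suitable absolute constant. For every complex grid and all $0\le m<n_k$, the computed weight $\hat w_{k,m}$ is the exact weight of a grid with the same multiplicities and with points $\tilde z_j$, depending on $k$ and $m$, such that
\[
\tilde z_k=z_k,\qquad|\tilde z_j-z_j|\le CN^4n^4u\log N\,|z_j-z_k| .
\]
If two perturbed points coincide, their multiplicities are added.
\end{thm}

\begin{proof}
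The product $w_{k,0}$ is computed with relative error $\mathcal{O}(Nu)$. By \eqref{forward} and $|h_m|\le\kappa_m$, the error $\xi=\hat w_{k,m}-w_{k,m}$ satisfies $|\xi|\le C\varepsilon_0|w_{k,0}|\kappa_m$. Here $\kappa_m>0$, by \eqref{twosided} or because $\kappa_0=\nu$.

Choose $\omega_j$ of modulus $1$ with $\omega_jH_m(x_j)\ge0$. Let $W(\delta)$ be the weight formed from the numbers $x_j(1+\omega_j\delta)$. It is a polynomial in $\delta$ of degree less than $N$, and $W'(0)=w_{k,0}\kappa_m$ by \eqref{sens}. If $\xi\ne0$, the reciprocals of the roots of $W-\hat w_{k,m}$ add up to $W'(0)/\xi$. So some root satisfies $|\delta|\le N|\xi/W'(0)|\le CN\varepsilon_0$. Take $\tilde z_j=z_k+(z_j-z_k)/(1+\omega_j\delta)$.
\end{proof}

\begin{rem}
If $z$ is added to the grid as a simple point, $w_{k,m}$ becomes $-w_{k,0}\tau_kH_m(\tau_k)$. By \eqref{baryH}, the value at $z$ of each cardinal function is thus $-\pi^*(z)$ times a weight of the enlarged grid. Theorem \ref{weights} therefore also covers individual cardinal functions.
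\end{rem}

The sums on line 3 are convolutions, and they can be accelerated without changing the bound. We use the standard relaxed multiplication scheme \cite{vdH}, with the usual device of rescaling before an FFT. For this variant only, assume that roots of unity and real $i$-th roots are available at unit cost with relative error $\mathcal{O}(u)$.

\begin{prop}\label{fft}
Under this assumption, each column of Algorithm \ref{alg} can be computed in $\mathcal{O}(m\ell^2)$ operations so that Proposition \ref{round} remains true.
\end{prop}

\begin{proof}
Partition the index pairs of the products $g_iF_{l,j}$, $i,l\ge1$, into the squares $[p,2p)\times[qp,(q+1)p)$, where $p=1,2,4,\ldots$ and $q\ge1$, and their transposes with $q\ge2$. The entries of a square are known at the start of step $(q+1)p$, which is the first step to need their products. Multiply its two blocks by FFT at that moment. The total cost is $\mathcal{O}(m\ell^2)$, and each $A_j$ receives contributions from $\mathcal{O}(\ell)$ squares.

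Skip a square if one of its blocks is zero. Otherwise, before the FFT, multiply each entry of order $i$ by $s^i$, where $s$ is the largest number that keeps all the entries at most $B$ in modulus. Afterwards divide the coefficient of order $r$ by $s^r$. In the normalization of Proposition \ref{round}, statement (ii) gives $s\ge1$. Rounding $s$ changes its powers only by bounded factors.

An FFT convolution of blocks $a,b$ of length $p$ has error at most $Cu\log(2p)\|a\|_2\|b\|_2$ in each entry \cite{Pe}. The scalings add relative errors $\mathcal{O}(mu)$ to the individual products. So the error in $A_j$ is at most $Cum\ell^2B^2\le Cum^2\ell^3$. Add this quantity to $\alpha$. The induction is unchanged, now with $\Delta\le CuD^2m^3\ell^3$, and still $B\Delta\le CuD^2m^4$.
\end{proof}

\section{Evaluating the interpolant}

Accurate weights do not by themselves make \eqref{bary} stable. Return to the example \eqref{example}, with $z_k=0$ and $z=1/2$. Since $\sum b_i=(5/4)^m$,
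\[
H_r(2)=2^{r+1}\sum_{i\le r}b_i(-1/2)^i-h_r=2^{r+1}(10/11)^m+\mathcal{O}\bigl((5/4)^m\bigr).
\]
The cardinal function of $c_{k,s}$ has the value $Q(1/2)2^{-m}H_{m-s}(2)=2^{-s}+\mathcal{O}((11/16)^m)$. So the interpolant is insensitive to the data at $0$. Yet for $s=0$ the moduli of the terms in \eqref{bary} add up to
\[
Q(1/2)\sum_{r\le m}|h_r|2^{-r}\ge\bigl(\tfrac13-o(1)\bigr)(11/9)^m,
\]
because $b_r=|h_r-h_{r-1}|$. Merely rounding the weights can cause an exponentially amplified error.

Fortunately this difficulty arises at only a few grid points. Call $z_k$ \emph{near} if the floating point test $|z-z_k|<(1-1/(2n))d_k$ succeeds, and \emph{far} otherwise. When $nu$ is small, a near point has $|z-z_k|<d_k$, and a far point has $|\tau_k|d_k\le1+2/n$. If $z_j$ and $z_k$ are both near, the side joining them is strictly the longest side of the triangle $z,z_j,z_k$. They subtend more than $60^\circ$ at $z$, so there are at most five near points.

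\begin{algorithm}
\caption{Evaluating $\pi(z)$, given the $w_{k,0}$ and the stored results of Algorithm \ref{alg}}\label{alg2}
\begin{algorithmic}[1]
\State If $z=z_k$ for some $k$, return $c_{k,0}$. Otherwise set $H_0=1$ at every point.
\State At each far point, use $H_m(\tau_k)=\tau_kH_{m-1}(\tau_k)+h_m$ for $1\le m<n_k$.
\State At each near point, get each $H_m(\tau_k)$ from an extra column $x_*=\tau_k$.
\State Return the sum \eqref{baryH}.
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg2} uses $\mathcal{O}(\sum n_k^2)$ stored numbers and $\mathcal{O}(N+n^3)$ operations. With Proposition \ref{fft} it uses $\mathcal{O}(N+n^2\log^22n)$ operations.

To analyze it, fix $k$, write $\tau=\tau_k$ and $d=d_k$, and put
\[
T_m=\sum_{r=0}^m|H_r(\tau)|\,d^{\,r-m}.
\]
An error of size $\varepsilon T_m$ in $H_m(\tau)$ can be charged to the data, as we shall see. The next lemma compares $T_m$ with the condition number.

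\begin{lem}\label{T}
We have $\kappa_m\le N(1+|\tau|d)T_m$ and $\kappa_m\le5N^2T_m$.
\end{lem}

\begin{proof}
Since $|x_j|\le1/d$ and $h_r=H_r(\tau)-\tau H_{r-1}(\tau)$, with $H_{-1}=0$,
\[
|H_m(x_j)|\le\sum_{r\le m}|h_r|d^{\,r-m}\le(1+|\tau|d)T_m .
\]
This gives the first bound, and also the second when $|\tau|d\le4N$.

Now let $|\tau|d>4N$. Counting monomials gives $|h_r|\le(N/d)^r\le(|\tau|/4)^r$ and $|H_m(x_j)|\le(N/d)^m\le|\tau|^m$. Hence $T_m\ge|H_m(\tau)|\ge\frac23|\tau|^m$, while $\kappa_m\le N|\tau|^m$.
\end{proof}

\begin{thm}\label{interp}
Let $N^5n^4u\log N$ be below a suitable absolute constant. For every complex grid, all data $c_{k,s}$ and every complex $z$, Algorithm \ref{alg2} returns the exact value at $z$ of the Hermite interpolant, on the same grid, of data $\tilde c_{k,s}$ that satisfy \eqref{backward}. The perturbed data depend on $z$.
\end{thm}

\begin{proof}
We may assume that $z$ is not a grid point. We first show that the computed values $\hat H_m$ satisfy
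\begin{equation}\label{Herr}
|\hat H_m-H_m(\tau)|\le CN^2\varepsilon_0T_m .
\end{equation}
This is trivial for $m=0$.

At a far point, $\hat H_m=\sum_r\hat h_r\tau^{m-r}(1+\mathcal{O}(nu))$, where $\hat h_r$ is the computed $h_r$. Also $|\tau|^{m-r}\le e^2d^{\,r-m}$ and $|\tau|d\le3$. By \eqref{forward}, $|h_r|\le\kappa_r$, and the first bound of Lemma \ref{T},
\[
|\hat H_m-H_m(\tau)|\le C\varepsilon_0\sum_{r\le m}d^{\,r-m}\kappa_r\le CN\varepsilon_0\sum_{r\le m}d^{\,r-m}T_r\le CNn\varepsilon_0T_m .
\]

At a near point, let $t=1/\tau$. Apply Proposition \ref{round} with $\sigma=|V(t)|$ if $t\in\Omega$, and with $\sigma=\rho$ otherwise. In both cases $\varphi$ omits $t$ in $|v|<\sigma$. The number $\sigma^{-m}$ is $1/|P(t)|$ in the first case and $1/M$ in the second. Theorem \ref{cond} and the second bound of Lemma \ref{T} give
\[
\sigma^{-m}\le|H_m(\tau)|+C\kappa_mN\log N\le CT_mN^3\log N .
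\]
This proves \eqref{Herr}.

Forming \eqref{baryH} multiplies each term by a factor $1+\mathcal{O}(Nu)$. Since $|H_m(\tau)|\le T_m$, that factor can be absorbed into $\hat H_m$ without affecting \eqref{Herr}. The output is then exactly \eqref{baryH} with $\hat H_m$ in place of $H_m(\tau)$. By \eqref{Herr} and the definition of $T_m$, there are numbers $\delta_{m,r}$ with $|\delta_{m,r}|\le CN^2\varepsilon_0$ such that
\[
\hat H_m=H_m(\tau)+\sum_{r\le m}\delta_{m,r}\,d^{\,r-m}H_r(\tau).
\]
Substitute this into \eqref{baryH} and collect the multiples of $H_{n_k-1-s}(\tau)$. We obtain the exact formula with the data
\[
\tilde c_{k,s}=c_{k,s}+\sum_{i\le s}\delta_{n_k-1-i,\,n_k-1-s}\;c_{k,i}\,d^{\,i-s},
\]
and these satisfy \eqref{backward}.
\end{proof}

Several questions remain. We have not tested the method numerically, and we do not know the true growth of its errors. We do not know whether the $\mathcal{O}(N)$ update of \cite{SV} has a counterpart that is stable on every complex grid. Nor do we know whether Theorem \ref{weights} can be achieved at the cost of the Newton identities.

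\end{document}
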